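\documentclass[11pt]{article}

\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,mathtools,amsthm}
\usepackage{booktabs,enumitem}
\usepackage[margin=1in]{geometry}
\usepackage[hidelinks]{hyperref}
\usepackage{algorithm,algpseudocode}

\setlist{leftmargin=2.1em,itemsep=0.15em,topsep=0.2em}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\newcommand{\SW}{\operatorname{SW}}
\newcommand{\OPT}{\operatorname{OPT}}
\newcommand{\pos}[1]{\left[#1\right]_+}
\newcommand{\C}{\mathcal C}

\title{A Square-Root Law for Fairness and Stability\\ in Sparse Many-to-One Matching}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study how much coalition stability is compatible with firm-side EF1 when each worker has positive value for at most $\Delta$ firms. Values are nonnegative and additive, and every firm pays wages out of its own output. Let $\delta$ be the smallest ratio between two positive values of the same worker. Without a bound on $\Delta$, Qin showed that the best core factor that can be guaranteed across all market sizes is $\delta$. We show that it is $(1+\delta)/2$ for $\Delta=2$, and that for every fixed $\Delta\ge3$ it is $\sqrt\delta-O(\delta)$ as $\delta\to0$. More precisely, for $\Delta\ge3$ and $\delta>0$ its reciprocal lies between $\delta^{-1/2}$ and $\delta^{-1/2}+100\Delta^5$. The guarantee follows from an instance-wise bound in which $\delta^{-1/2}$ is replaced by a measure of how far apart three values of one worker can be. In particular, if each worker has at most two distinct positive values, the guarantee depends on $\Delta$ alone. The loss as $\delta\to0$ comes from local financing: with a pooled wage budget, some EF1 matching always supports a $1/(32\Delta^2)$-core.
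\end{abstract}

\section{Introduction}\label{sec:intro}

\subsection{Research question: when few firms compete for each worker}
Qin~\cite{Qin2026} recently measured the stability cost of fairness in many-to-one markets with wages. A planner assigns workers so that the firms' bundles are envy-free up to one worker (EF1). Each firm then divides its output between wages and profit. The core factor $\alpha(X)$ of the matching $X$ is the largest $\alpha$ for which such payments can give every coalition an $\alpha$ fraction of what it could produce alone. Suppose that every positive value is at least $\delta$ times the worker's highest value. With $m$ firms, the worst-case core factor of the best EF1 matching then lies between $\max\{\delta,1/m\}$ and $\delta+(1-\delta)/m$. It therefore tends to $\delta$ as the market grows.

The markets that attain this limit have every firm competing for every worker. In a large market with specialized skills, a worker is typically useful to only a few employers. This suggests the following question:
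\begin{quote}
If each worker has positive value for at most $\Delta$ firms, how much stability does EF1 allow, whatever the number of firms?
\end{quote}
One might expect $\Delta$ to take over the role of $m$, so that the core factor stays bounded away from zero. One might instead expect sparsity to be of no help, since the round algorithm of~\cite{Qin2026} can have core factor close to $\delta$ even when $\Delta=2$. For $\Delta\ge3$, both expectations are wrong. As $\delta\to0$, the answer is asymptotic to $\sqrt\delta$, with the same leading constant for every fixed $\Delta$.

\subsection{The governing quantity: three separated value levels}
Let $a_{ij}$ be the value of worker $j$ to firm $i$. Let $M_j$ and $L_j$ be the largest and the smallest positive value of worker $j$. We define the \emph{three-level spread} of the market by
\begin{equation}\label{eq:sigma}
\sigma(A)=\max_{a_{ij}>0}\ \min\left\{\frac{M_j}{a_{ij}},\frac{a_{ij}}{L_j}\right\}.
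\end{equation}
The spread is large only if some worker has a high, a middle, and a low value that are all far apart. It equals $1$ exactly when each worker has at most two distinct positive values. The two ratios in~\eqref{eq:sigma} multiply to $M_j/L_j$, so
\begin{equation}\label{eq:sigma-delta}
1\le\sigma(A)\le\delta^{-1/2}.
\end{equation}

Three levels matter for the following reason. Fairness may allow a high-value firm to hire many workers only if a low-value firm hires many as well. The low-value firm must then pay wages that keep middle-value firms from recruiting its staff, and its output may be too small for this. Our main theorem shows that, in the worst case, this mechanism accounts for all of $1/\alpha$ except an additive term that depends only on $\Delta$.

\subsection{Main results and contributions}
All results concern nonnegative additive values and firms without capacities. They fall into four parts.

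\textbf{1. A breakpoint between two and three competitors.}
For $\Delta=2$, the frontier is $(1+\delta)/2$ (Proposition~\ref{prop:two}). For $\Delta=3$, there are markets with $m\ge3$ firms in which no EF1 matching has core factor above $\sqrt\delta+(1-\sqrt\delta)/(m-2)$ (Proposition~\ref{prop:three}). As $\delta\to0$, three competitors per worker are thus almost as harmful as unrestricted competition.

\textbf{2. An instance-wise guarantee independent of market size.}
If each worker is valued by at most $\Delta$ firms, where $\Delta\ge3$, then some complete EF1 matching satisfies
\[
\frac1{\alpha(X)}\le\sigma(A)+100\Delta^5
\]
(Theorem~\ref{thm:main}). The coefficient of $\sigma(A)$ cannot be lowered. This is the main technical result.

\textbf{3. The sparse EF1--core frontier.}
For $\Delta\ge3$, the frontier over all market sizes lies between
\[
\frac{\sqrt\delta}{1+100\Delta^5\sqrt\delta}
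\qquad\text{and}\qquad
\sqrt\delta
\]
(Theorem~\ref{thm:frontier}). The lower bound is achieved with exact EF1. The upper bound persists under every multiplicative relaxation of EF1.

\textbf{4. A separation between local and pooled financing.}
If wages may be paid from a common budget, some EF1 matching supports a $1/(32\Delta^2)$-core, for every $\delta$ and $m$ (Proposition~\ref{prop:pooled}). In sparse markets, the worst-case stability loss can therefore be arbitrarily larger than the worst-case welfare loss.

\subsection{Relation to the literature}

\paragraph{The EF1--core frontier.}
The model, the parameter $\delta$, and the wage certificate that we use are due to Qin~\cite{Qin2026}, who builds on the assignment game of Shapley and Shubik~\cite{ShapleyShubik1971}. That paper names sparsity among the features on which finer frontiers might be based, but does not formulate such a frontier. To our knowledge, its factor $\delta$ was the best guarantee independent of $m$, even for bounded $\Delta$. Its frontier upper bounds all come from the welfare ratio, and it gives a three-firm matching whose core factor is slightly below that ratio. Approximate cores have also been studied for online one-to-one assignment games~\cite{MartinezEtAl2025} and for reward sharing~\cite{AnshelevichSekar2015}.

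\paragraph{Goods that are relevant to few agents.}
Christodoulou et al.~\cite{ChristodoulouEtAl2023} introduced fair division in which each good matters to a bounded number of agents. Later work treats EFX guarantees~\cite{KavianiEtAl2024}, EF1 allocations that give every good to an interested agent~\cite{DeligkasEtAl2024}, parallel algorithms~\cite{GowdaEtAl2026}, and the welfare of EFX allocations on graphs~\cite{MisraSethia2024}. Our sparsity parameter comes from this line of work, which does not involve wages.

\paragraph{The price of fairness.}
The welfare loss caused by EF1 is of order $\sqrt m$ for normalized values~\cite{BeiEtAl2019,BarmanEtAl2020}, and it is exactly $m$ for unnormalized additive values~\cite{BuEtAl2022}. The welfare ratio is the core factor under pooled financing. Section~\ref{sec:pooled} shows that it cannot detect the square-root law.

\paragraph{Techniques taken from earlier work.}
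We use the exchange of a bundle for a minimal envied set of unallocated goods, from Chaudhury et al.~\cite{ChaudhuryEtAl2021}. Breaking ties among the envious agents by priority appears in work on prioritized agents~\cite{BuEtAl2023}. We also use matching into sorted blocks, as in Shmoys and Tardos~\cite{ShmoysTardos1993}, and envy-cycle elimination~\cite{LiptonEtAl2004} in Section~\ref{sec:pooled}. The main new difficulty is to combine these tools while certain workers stay with employers who can afford them.

\section{Model, sparsity, and known benchmarks}\label{sec:model}

A market $A=(a_{ij})$ has a set $F$ of $m$ firms and a finite nonempty set $W$ of workers. Write $V_i(T)=\sum_{j\in T}a_{ij}$, where $a_{ij}\ge0$, and put
\[
S_i=\{j:a_{ij}>0\},\qquad N_j=\{i:a_{ij}>0\}.
\]
We assume that every $N_j$ is nonempty, since a worker whom nobody values can be placed anywhere at wage zero. The \emph{degree} and the \emph{positive-edge quality} of the market are
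\[
\Delta(A)=\max_j|N_j|,\qquad \delta(A)=\min_j L_j/M_j.
\]

A \emph{partial matching} is a family $(X_i)_{i\in F}$ of disjoint sets of workers. It is a \emph{matching} if it covers $W$. As in~\cite{Qin2026}, a worker may be assigned to a firm that values the worker at zero. Given a matching, let $d_j$ be the value of worker $j$ to its employer and let $B_i=V_i(X_i)$. Put $\SW(X)=\sum_iB_i$ and $\OPT=\sum_jM_j$.

Profits $x\ge0$ and wages $y\ge0$ are \emph{locally financed} if $x_i+y(X_i)=B_i$ for all $i$. They are in the \emph{$\alpha$-core} if
\begin{equation}\label{eq:core}
x(I)+y(T)\ge\alpha\sum_{j\in T}\max_{i\in I}a_{ij}
\qquad\text{for all }\varnothing\ne I\subseteq F,\ T\subseteq W.
\end{equation}
The \emph{core factor} $\alpha(X)$ is the largest $\alpha$ attained by locally financed payments. Taking $I=F$ and $T=W$ shows that $\alpha(X)\le\SW(X)/\OPT$.

\begin{definition}[Fairness]
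Let $V_i^-(T)=V_i(T)-\max_{j\in T}a_{ij}$, with $V_i^-(\varnothing)=0$. For $\beta\in(0,1]$, a partial matching is $\beta$-EF1 if $V_i(X_i)\ge\beta V_i^-(X_k)$ for all firms $i,k$. It is EF1 if this holds with $\beta=1$.
\end{definition}

The function $V_i^-$ is monotone. It satisfies $V_i^-(T)=V_i^-(T\cap S_i)$ and $V_i^-(T)\le V_i(T\setminus\{g\})$ for every worker $g$.

\begin{definition}[Sparse frontier]
For $\beta\in(0,1]$, an integer $\Delta\ge2$, and $\delta\in[0,1]$, let
\[
\C_{\beta,\Delta}(\delta)=
\inf_{\substack{\Delta(A)\le\Delta\\ \delta(A)\ge\delta}}\ \max_{X:\,\beta\text{-EF1}}\alpha(X).
\]
The infimum allows any number of firms and workers, and the maximum is over matchings.
\end{definition}

We use the following certificate from~\cite[Lemma~1 and Theorem~1]{Qin2026}.

\begin{lemma}[Wage certificate]\label{lem:certificate}
Condition~\eqref{eq:core} holds if and only if $x_i\ge\sum_{j\in W}\pos{\alpha a_{ij}-y_j}$ for every firm $i$. Consequently, $\alpha(X)\ge1/\lambda$ whenever $\lambda>0$ and $z\ge0$ satisfy
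\begin{equation}\label{eq:certificate}
\sum_{j\in X_i}z_j+\sum_{j\in W}\pos{a_{ij}-z_j}\le\lambda B_i\qquad\forall i.
\end{equation}
\end{lemma}
\begin{proof}
The stated inequality for firm $i$ is~\eqref{eq:core} for $I=\{i\}$ and the worst $T$. For a general $I$, assign each worker of $T$ to a firm of $I$ that values the worker most, and add the single-firm conditions. For the last claim, take $y=z/\lambda$ and $x_i=B_i-y(X_i)$.
\end{proof}

We call $\pos{a_{ij}-z_j}$ the \emph{gap} of firm $i$ on worker $j$. We also use three benchmarks.

\begin{proposition}[{\cite[Theorem~5, Corollary~6, and the proof of Theorem~10]{Qin2026}}]\label{prop:known}
\leavevmode
\begin{enumerate}[label=(\alph*)]
\item Every market has an EF1 matching with $\alpha(X)\ge\max\{\delta(A),1/m\}$.
\item Every market with two firms has an EF1 matching with $\alpha(X)\ge(1+\delta(A))/2$.
\item Suppose that there are $m$ workers, one firm values each of them at $1$, and the other $m-1$ firms value each at $\delta\in(0,1]$. Then every $\beta$-EF1 matching has $\alpha(X)\le\delta+(1-\delta)/m$.
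\end{enumerate}
\end{proposition}

\section{Low-degree structure: the breakpoint between two and three competitors}\label{sec:low}

\begin{proposition}[Two competitors per worker]\label{prop:two}
For all $\beta\in(0,1]$ and $\delta\in[0,1]$, we have $\C_{\beta,2}(\delta)=(1+\delta)/2$.
\end{proposition}
\begin{proof}
The upper bound is Proposition~\ref{prop:known}(c) with $m=2$. The case $\delta=0$ follows because the frontier is nondecreasing in $\delta$.

For the lower bound, assign every worker with $|N_j|=1$ to the interested firm at wage $M_j$. For each pair of firms, let $W_{ik}=\{j:N_j=\{i,k\}\}$. Apply Proposition~\ref{prop:known}(b) to the two-firm market on $W_{ik}$, and give each firm the union of its bundles and the sum of its profits. Local financing and the single-firm conditions of Lemma~\ref{lem:certificate} are preserved under this sum. The result is EF1 because $X_k\cap S_i\subseteq W_{ik}$ for $i\ne k$.
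\end{proof}

\begin{proposition}[The three-level obstruction]\label{prop:three}
Let $0<t<1$ and $m\ge3$. There is a market with $m$ firms, $\Delta(A)=3$, $\delta(A)=t^2$, and $\sigma(A)=1/t$ in which, for every $\beta\in(0,1]$, every $\beta$-EF1 matching satisfies
\[
\alpha(X)\le t+\frac{1-t}{m-2}.
\]
\end{proposition}
\begin{proof}
There are $n=m-2$ workers. A \emph{leader} values each of them at $1$, and a \emph{follower} values each at $t^2$. For each worker $j$ there is also a \emph{specialist}, which values $j$ at $t$ and all other workers at zero.

Suppose that the follower employs a nonempty set $T$. For $j\in T$, the specialist of $j$ has zero output and hence zero profit. The coalition of this specialist and $j$ forces $y_j\ge\alpha t$. The follower's budget then gives $\alpha t|T|\le t^2|T|$, so $\alpha\le t$.

Suppose instead that the follower employs nobody. Then $\beta$-EF1 allows the leader at most one worker. Hence $\SW(X)\le1+(n-1)t$, while $\OPT=n$. The welfare ratio gives the claim.
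\end{proof}

\section{Design principle: anchors and protected shares}\label{sec:design}

The round algorithm of~\cite{Qin2026} does not exploit sparsity. Take a leader that values $n$ workers at $1$, together with one specialist of value $\delta<1$ for each worker. The algorithm gives the leader one worker and finishes in a single round, so $\alpha(X)\le\delta+(1-\delta)/n$. Yet assigning everyone to the leader is EF1 and supports the exact core. A good construction must sometimes leave many firms empty.

Write $\sigma=\sigma(A)$. Call a positive edge $(i,j)$ \emph{strong} if $\sigma a_{ij}\ge M_j$, and \emph{weak} otherwise. At any worker, strong edges have larger values than weak edges. By~\eqref{eq:sigma}, a weak edge satisfies $a_{ij}\le\sigma L_j$. We will use the certificate $z_j=\sigma d_j$, which has two properties:
\begin{enumerate}[label=(W\arabic*),leftmargin=3.2em]
\item If $j$ is employed along a strong edge, no firm has a positive gap on $j$.
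\item If $j$ is employed along a positive edge, no firm with a weak edge to $j$ has a positive gap on $j$.
\end{enumerate}
The wage term in~\eqref{eq:certificate} equals $\sigma B_i$. It remains to bound the total gap of firm $i$ by a multiple of $B_i$ that depends only on $\Delta$.

We first give some firms a single worker, called an \emph{anchor}. Almost all anchors are employed along strong edges, so they create no gaps. We then give each firm a fixed share of its value for the remaining workers, apart from its few best ones. This share pays for its gaps. Finally, we complete the matching without moving any anchor. Envy-cycle elimination is unsuitable for this step, because it may pass an anchor to a firm that cannot afford the wage.

\section{Global construction: from anchors to a complete EF1 matching}\label{sec:construction}

Throughout this section, $\Delta$ is an integer with $\Delta(A)\le\Delta$. From Section~\ref{sec:anchors} to the end of the section, we also assume $\Delta\ge3$.

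\subsection{Protected shares with forbidden workers}
The first lemma turns disjoint entitlements into an EF1 partial matching, at a loss independent of $m$. It also lets each firm avoid a few prescribed workers. We will use this freedom to make the shares compatible with the anchors.

\begin{lemma}[Protected shares]\label{lem:share}
For each firm $k$, let $Q_k$ be a set of at most $q$ workers. Let $D\ge\max\{16\Delta^2,4\Delta q\}$ be an integer, and let $W^i\subseteq S_i\setminus Q_i$, $i\in F$, be disjoint sets. Then there is an EF1 partial matching $Y$, using only workers of $\bigcup_iW^i$, such that
\[
Y_i\subseteq S_i\setminus Q_i
\qquad\text{and}\qquad
V_i(Y_i)\ge\frac{V_i(W^i)}{2D}\qquad\forall i.
\]
\end{lemma}
\begin{proof}
We first fix a firm $i$ and achieve its target $\tau=V_i(W^i)/(2D)$ using only the workers of $W^i$.

\emph{Random teams.} Place the workers of $W^i$ independently and uniformly into teams $R_1,\ldots,R_D$. For each firm $k$, define
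\[
c_k=\max_{1\le r\le D}V_i^-(R_r\cap S_k).
\]
Note that $c_k$ is measured in the values of firm $i$. For $s\ge0$, let $n_r(s)$ count the workers $j\in R_r\cap S_k$ with $a_{ij}>s$, and let $n(s)=\sum_rn_r(s)$. Then
\[
c_k=\max_r\int_0^\infty\pos{n_r(s)-1}\,ds
\le\int_0^\infty\Bigl(\sum_rn_r(s)\bigl(n_r(s)-1\bigr)\Bigr)^{1/2}ds.
\]
The inner sum has expectation $n(s)(n(s)-1)/D$. By Jensen's inequality,
\[
\mathbb E\,c_k\le\frac1{\sqrt D}\int_0^\infty n(s)\,ds=\frac{V_i(W^i\cap S_k)}{\sqrt D}.
\]

Call a worker $j\in W^i$ \emph{spoiled} if there is a firm $k$ such that $j\in Q_k$ and the team of $j$ contains another worker $h\in S_k$ with $a_{ih}\ge a_{ij}$. Let $J$ be the set of spoiled workers. Two given workers share a team with probability $1/D$. Summing over $k$, $j$, and $h$, and bounding $a_{ij}$ by $a_{ih}$, gives
\[
\mathbb E\,V_i(J)\le\frac qD\sum_kV_i(W^i\cap S_k).
\]
The degree bound gives $\sum_kV_i(W^i\cap S_k)\le\Delta V_i(W^i)$. Hence we can fix the teams so that
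\begin{equation}\label{eq:budget}
V_i(J)+\sum_kc_k\le\Bigl(\frac{\Delta q}D+\frac\Delta{\sqrt D}\Bigr)V_i(W^i)\le\frac12V_i(W^i).
\end{equation}

\emph{Reaching the target.} Starting from empty bundles, we maintain an EF1 partial matching $Y$ with
\[
Y_k\subseteq(W^i\cap S_k)\setminus Q_k
\qquad\text{and}\qquad V_i(Y_k)\le c_k\qquad\forall k.
\]
Suppose that $V_i(Y_i)<\tau$. By~\eqref{eq:budget}, some team contains a set $Z$ of unassigned, unspoiled workers with $V_i(Z)\ge\tau$. Say that firm $k$ \emph{objects} to $Z$ if $V_k^-(Z)>V_k(Y_k)$. If nobody objects, replace $Y_i$ by $Z$ and stop. The result is EF1, avoids the sets $Q_k$, and meets the target.

Otherwise, choose an objecting firm $k$. Let $h$ maximize $a_{ih}$ over $Z\cap S_k$, and put $Z'=(Z\cap S_k)\setminus\{h\}$. Then
\[
V_k(Z')\ge V_k^-(Z)>V_k(Y_k),\qquad V_i(Z')=V_i^-(Z\cap S_k)\le c_k.
\]
Moreover, $Z'\cap Q_k=\varnothing$, because $h$ would spoil any worker in this intersection. Replace $Z$ by $Z'$, and repeat as long as some firm objects. The set shrinks at each step, so eventually nobody objects. The last chosen firm then takes this set in place of its bundle.

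This exchange preserves all the invariants. It strictly raises one firm's value and leaves the others unchanged. There are finitely many partial matchings, so the target is eventually reached. Denote the resulting partial matching by $Y^i$.

\emph{Serving all firms.} The partial matchings $Y^i$, $i\in F$, use disjoint sets of workers. Let $Y_k$ be a bundle that firm $k$ values most among the bundles $Y^i_k$, $i\in F$. Every target is met. If $Y_{k'}=Y^i_{k'}$, then $V_k^-(Y_{k'})\le V_k(Y^i_k)\le V_k(Y_k)$. Thus $Y$ is EF1.
\end{proof}

\subsection{Choosing the anchors}\label{sec:anchors}
In Algorithm~\ref{alg:anchor}, each firm $i$ has a \emph{level} $\ell_i$ and at most one anchor $e_i$. We write $U$ for the current set of workers that are not anchors. Some edges are \emph{eligible}. There are two moves.
\begin{itemize}
\item \textbf{Claim.} Take a worker $j\in U$ that has an eligible edge $(i,j)$ with $a_{ij}>\ell_i$. Among all such firms $i$, choose one with the largest $a_{ij}$. Return its anchor, if any, to $U$, and set $e_i=j$ and $\ell_i=a_{ij}$.
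\item \textbf{Release.} Take a firm $i$ that values at least $\Delta$ workers of $U$ strictly above $\ell_i$. Raise $\ell_i$ to the $\Delta$th largest entry of $(a_{ij})_{j\in U}$. Then return its anchor, if any, to $U$.
\end{itemize}

\begin{algorithm}[ht]
\caption{Anchor selection}\label{alg:anchor}
\begin{algorithmic}[1]
\State Start with no anchors and all levels zero; let the strong edges be eligible
\State Perform claims until none is possible, and let $E^0$ be the resulting set of anchors
\State Call firm $i$ \emph{broad} if $|S_i\cap E^0|>m/(2\Delta)$, and \emph{narrow} otherwise
\State Make every positive edge of every broad firm eligible as well
\While{a claim or a release is possible}
  \State Perform a claim if one is possible; otherwise perform a release
\EndWhile
\end{algorithmic}
\end{algorithm}

Releases will keep the forbidden sets in Lemma~\ref{lem:compatible} small. The special treatment of broad firms is needed to place the last workers in Lemma~\ref{lem:complete}.

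\begin{lemma}[Properties of the anchors]\label{lem:anchor}
Algorithm~\ref{alg:anchor} terminates, and its final state has the following properties.
\begin{enumerate}[label=(\alph*)]
\item If $j\in U$ and $(i,j)$ is eligible, then $a_{ij}\le\ell_i$. Every firm $i$ values at most $\Delta-1$ workers of $U$ above $\ell_i$.
\item If $i$ has an anchor, then $a_{i,e_i}=\ell_i$. If $i$ has no anchor and $\ell_i>0$, then $i$ is narrow and values at least $\Delta$ workers of $U$ at $\ell_i$ or more.
\item If $i$ has an anchor and $(k,e_i)$ is eligible, then $a_{k,e_i}\le\max\{\ell_k,\ell_i\}$.
\item Fewer than $2\Delta^2$ firms are broad. Every anchor of a narrow firm belongs to $E^0$ and is held along a strong edge.
\end{enumerate}
\end{lemma}
\begin{proof}
Each move strictly raises one level to an entry of $A$, and no level ever falls. Hence the algorithm terminates. Part (a) is its stopping condition.

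For (b), a firm has an anchor exactly when its last move was a claim. A firm with no anchor and a positive level therefore last performed a release. Just before that release, no claim was possible. The firm is thus narrow, since a broad firm could have claimed any worker of $U$ above its level. Moreover, the eligible edges do not change afterwards and the levels only rise. The workers who were in $U$ just before the release are therefore never claimed, and they include the required $\Delta$ workers.

For (c), consider the last claim of firm $i$. At that moment, either $a_{k,e_i}$ was at most the level of $k$, or $k$ was one of the competing firms and $a_{k,e_i}\le a_{i,e_i}=\ell_i$.

For (d), the bound on broad firms follows from $\sum_i|S_i\cap E^0|\le\Delta m$. Narrow firms claim only along strong edges. A worker outside $E^0$ admitted no such claim at the end of line~2, and admits none later because levels only rise.
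\end{proof}

From now on, $U$, the anchors, and the levels refer to the final state. Let $E_i=\{e_i\}$ if $i$ has an anchor, and let $E_i=\varnothing$ otherwise. Put $b_i=V_i(E_i)$. Parts (a) and (b) give
\begin{equation}\label{eq:broad}
a_{kj}\le b_k\qquad\text{if $k$ is broad and $j\in U$}.
\end{equation}
We also have
\begin{equation}\label{eq:narrow}
V_k(E_i)\le b_k\qquad\text{if $i$ is narrow and $b_i\le b_k$}.
\end{equation}
To see this, suppose that $E_i\ne\varnothing$. Then $b_k\ge b_i>0$, so both firms have anchors and their levels are $b_k$ and $b_i$. If $(k,e_i)$ is strong, apply part (c). Otherwise $a_{k,e_i}<a_{i,e_i}=b_i$, because $(i,e_i)$ is strong.

\subsection{Adding shares to the anchors}
Put $K=24\Delta^4$. Let $\theta_i$ be the $K$th largest entry of $(a_{ij})_{j\in U}$, with $\theta_i=0$ if $|U|<K$. For $T\subseteq U$, define the truncated value
\[
v_i(T)=\sum_{j\in T}\min\{a_{ij},\theta_i\}.
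\]
Fewer than $K$ workers of $U$ have $a_{ij}>\theta_i$, and $K\theta_i\le v_i(U)$.

\begin{definition}[Admissible family]
A family of disjoint sets $Y_i\subseteq U\cap S_i$ is \emph{admissible} if $(E_i\cup Y_i)_{i\in F}$ is EF1 and
\begin{equation}\label{eq:admissible}
b_i+V_i(Y_i)\ge\ell_i,\qquad V_i(Y_i)\ge\frac{v_i(U)}K\qquad\forall i.
\end{equation}
\end{definition}

\begin{lemma}[Shares compatible with the anchors]\label{lem:compatible}
An admissible family exists.
\end{lemma}
\begin{proof}
For each firm $i$, sort $U\cap S_i$ by nonincreasing $a_{ij}$ and cut the list into consecutive blocks of size $\Delta$. The last block may be incomplete. Each worker lies in at most $\Delta$ blocks in total, so any $r$ full blocks cover at least $r$ workers. By Hall's theorem, the full blocks of all firms have distinct representatives.

If $i$ has no anchor and $\ell_i>0$, its first block is full by Lemma~\ref{lem:anchor}(b). In this case, let $E_i'$ consist of the representative of that block. For all other firms, let $E_i'=E_i$. By the same lemma, $V_i(E_i')\ge\ell_i$ for every $i$. Define
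\[
Q_i=\{j\in U:\ a_{kj}>\ell_k\text{ for some firm $k$ with }V_k(E_i')>0\}.
\]
At most $\Delta$ firms value $E_i'$, so Lemma~\ref{lem:anchor}(a) gives $|Q_i|\le\Delta(\Delta-1)$.

Let $W^i$ consist of the representatives of the full blocks of $i$ other than the first, with the members of $Q_i$ removed. The first two blocks together have truncated value at most $2\Delta\theta_i$. Each later block has truncated value at most $\Delta$ times that of the representative of the preceding block. Therefore
\[
V_i(W^i)\ge v_i(W^i)\ge\frac{v_i(U)}\Delta-2\theta_i-\Delta(\Delta-1)\theta_i
\ge\frac{v_i(U)}\Delta-\frac{\Delta^2v_i(U)}K\ge\frac{v_i(U)}{2\Delta}.
\]
Apply Lemma~\ref{lem:share} with $q=\Delta^2$ and $D=6\Delta^3$, which is allowed because $\Delta\ge3$. We obtain an EF1 partial matching $Y'$ with $Y_i'\subseteq S_i\setminus Q_i$ and $V_i(Y_i')\ge v_i(U)/K$. It uses no worker of any $E_k'$.

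Set $Y_i=Y_i'\cup(E_i'\setminus E_i)$, so that $E_i\cup Y_i=E_i'\cup Y_i'$. Then~\eqref{eq:admissible} holds. To check EF1, fix firms $k$ and $i$. If $V_k(E_i')=0$, then
\[
V_k^-(E_i'\cup Y_i')=V_k^-(Y_i')\le V_k(Y_k').
\]
Otherwise, every $j\in Y_i'$ has $a_{kj}\le\ell_k$, because $Y_i'$ avoids $Q_i$. Hence
\[
V_k^-(E_i'\cup Y_i')\le V_k(Y_i')\le V_k^-(Y_i')+\ell_k\le V_k(Y_k')+V_k(E_k').\qedhere
\]
\end{proof}

\subsection{Completing the matching without moving anchors}
Fix an admissible family $Y$ that maximizes $\sum_iV_i(Y_i)$. Write
\[
w_i=V_i(Y_i),\qquad P=U\setminus\bigcup_iY_i.
\]

\begin{lemma}[The remainder is small for every firm]\label{lem:pool}
We have $V_i(P)\le w_i$ for all $i$.
\end{lemma}
\begin{proof}
Suppose not. Take an inclusion-minimal set $Z\subseteq P$ for which $I=\{i:V_i(Z)>w_i\}$ is nonempty. By minimality, $Z\subseteq S_i$ for all $i\in I$, and
\begin{equation}\label{eq:minimal}
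V_k(Z\setminus\{g\})\le w_k\qquad\text{for all $k\in F$ and $g\in Z$}.
\end{equation}
If $I$ contains a narrow firm, let $i$ be a narrow member of $I$ with the smallest $b_i$. Otherwise, let $i$ be any member of $I$. Replace $Y_i$ by $Z$.

We claim that $V_k^-(E_i\cup Z)\le b_k+w_k$ for every $k\ne i$. There are three cases.
\begin{enumerate}[label=(\roman*),leftmargin=2.4em]
\item If $k\notin I$, then $V_k^-(E_i\cup Z)\le V_k(Z)\le w_k$.
\item If $k$ is broad, then $V_k^-(E_i\cup Z)\le V_k(Z)\le w_k+b_k$ by~\eqref{eq:minimal} and~\eqref{eq:broad}.
\item If $k\in I$ is narrow, then $i$ is narrow and $b_i\le b_k$. Remove any worker of $Z$, and apply~\eqref{eq:narrow} and~\eqref{eq:minimal}.
\end{enumerate}
The value of firm $i$ has strictly increased, and no other bundle has changed. The new family is therefore admissible, which contradicts maximality.
\end{proof}

By Lemma~\ref{lem:pool}, the workers in $P$ create only small gaps even at wage zero. We may therefore assign them to any firms, provided that EF1 survives.

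\begin{lemma}[Placement of the remainder]\label{lem:complete}
If $m>4K\Delta+4\Delta^2$, there is an EF1 matching $X$ with $X_i\supseteq E_i\cup Y_i$ for all $i$.
\end{lemma}
\begin{proof}
We place the workers of $P$ one at a time and preserve EF1. Let $E_i\cup T_i$ be the current bundles, where $Y_i\subseteq T_i\subseteq U$. Each firm $k$ has value at least $b_k+w_k$ throughout.

For any firm $k$, at most $2K$ firms $i$ satisfy $V_k(T_i)>w_k$. Indeed, fewer than $K$ of these sets $T_i$ contain a worker with $a_{kj}>\theta_k$. Each of the others has $v_k(T_i)=V_k(T_i)>v_k(U)/K$, so there are fewer than $K$ of them as well.

Let $g$ be the next worker. Exclude a firm $i$ if
\begin{enumerate}[label=(\roman*),leftmargin=2.4em]
\item $i$ is broad;
\item $i$ is narrow and $V_k(E_i)>0$ for some narrow $k\in N_g$; or
\item $V_k(T_i)>w_k$ for some $k\in N_g$.
\end{enumerate}
Rule (i) excludes fewer than $2\Delta^2$ firms. The anchors of narrow firms lie in $E^0$, so rule (ii) excludes at most $\Delta\cdot m/(2\Delta)=m/2$ firms. Rule (iii) excludes at most $2K\Delta$ firms. The total is less than $m$, so we can give $g$ to a firm $i$ that is not excluded.

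For $k\notin N_g$, the value of $V_k^-$ on the bundle of $i$ does not change. If $k\in N_g$ is narrow, then $V_k(E_i)=0$, so
\[
V_k^-(E_i\cup T_i\cup\{g\})\le V_k(T_i)\le w_k.
\]
If $k\in N_g$ is broad, then~\eqref{eq:broad} gives
\[
V_k^-(E_i\cup T_i\cup\{g\})\le V_k(T_i)+a_{kg}\le w_k+b_k.
\]
Thus EF1 is preserved.
\end{proof}

\section{Main result: the sparse EF1--core frontier}\label{sec:frontier}

\begin{theorem}[Instance-wise guarantee]\label{thm:main}
Let $\Delta\ge3$. Every market with $\Delta(A)\le\Delta$ has an EF1 matching $X$ such that
\[
\alpha(X)\ge\frac1{\sigma(A)+100\Delta^5}.
\]
\end{theorem}
\begin{proof}
We have $4K\Delta+4\Delta^2\le100\Delta^5$. If $m\le100\Delta^5$, the claim follows from Proposition~\ref{prop:known}(a). Otherwise, take the matching $X$ of Lemma~\ref{lem:complete} and set $z_j=\sigma d_j$.

Fix a firm $i$. Its wage term in~\eqref{eq:certificate} is $\sigma B_i$. By~\eqref{eq:admissible}, both $\ell_i$ and $w_i$ are at most $B_i$. We bound its gaps on four groups of workers, which together cover $W$.

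\emph{Anchors of narrow firms.} These workers are employed along strong edges. By (W1), they create no gap.

\emph{Anchors of broad firms.} Let $j=e_k$ be such a worker. By (W2), firm $i$ has a positive gap on $j$ only if $(i,j)$ is strong. In that case, Lemma~\ref{lem:anchor}(c) gives $a_{ij}\le\max\{\ell_i,\ell_k\}$. Since $\ell_k=d_j\le z_j$, the gap is at most $\ell_i$. This group contributes at most $2\Delta^2\ell_i$.

\emph{Workers in $\bigcup_kY_k$.} These workers are employed along positive edges, so again only the strong edges of $i$ matter. By Lemma~\ref{lem:anchor}(a), each such edge has value at most $\ell_i$. Fewer than $K$ of them have value above $\theta_i$. The values of the others sum to at most $v_i(U)\le Kw_i$. This group contributes at most $K\ell_i+Kw_i$.

\emph{Workers in $P$.} By Lemma~\ref{lem:pool}, they contribute at most $w_i$.

The total gap is at most $(2\Delta^2+2K+1)B_i\le100\Delta^5B_i$. Lemma~\ref{lem:certificate} completes the proof.
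\end{proof}

\begin{remark}[Both parameters are needed]\label{rem:both}
Let $m\to\infty$ and then $t\to0$ in Proposition~\ref{prop:three}. This shows that no bound of the form $1/\alpha(X)\le c\,\sigma(A)+f(\Delta)$ holds with $c<1$, even for $\Delta=3$. The markets of Proposition~\ref{prop:known}(c) with $m=\Delta$ have $\sigma(A)=1$. Letting $\delta\to0$ there shows that the additive term must be at least $\Delta-1$.
\end{remark}

\begin{corollary}[Two value levels per worker]
Let $\Delta\ge3$. Suppose that $\Delta(A)\le\Delta$ and that each worker has at most two distinct positive values. Then some EF1 matching has $\alpha(X)\ge1/(1+100\Delta^5)$, however far apart those values are.
\end{corollary}
\begin{proof}
Such a market has $\sigma(A)=1$.
\end{proof}

\begin{theorem}[Square-root law]\label{thm:frontier}
For all $\Delta\ge3$, $\beta\in(0,1]$, and $\delta\in[0,1]$,
\begin{equation}\label{eq:frontier}
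\max\left\{\delta,\frac{\sqrt\delta}{1+100\Delta^5\sqrt\delta}\right\}
\le\C_{\beta,\Delta}(\delta)\le
\min\left\{\sqrt\delta,\ \delta+\frac{1-\delta}\Delta\right\}.
\end{equation}
In particular, $\sqrt\delta-100\Delta^5\delta\le\C_{\beta,\Delta}(\delta)\le\sqrt\delta$.
\end{theorem}
\begin{proof}
Let $0<\delta<1$. An EF1 matching is $\beta$-EF1. The lower bounds therefore follow from Proposition~\ref{prop:known}(a), and from Theorem~\ref{thm:main} together with~\eqref{eq:sigma-delta}. For the first upper bound, take $t=\sqrt\delta$ in Proposition~\ref{prop:three} and let $m\to\infty$. The second is Proposition~\ref{prop:known}(c) with $m=\Delta$.

The frontier is nondecreasing in $\delta$ and takes values in $[0,1]$, which gives the cases $\delta=0$ and $\delta=1$. The last statement uses $1/(1+s)\ge1-s$.
\end{proof}

\begin{table}[ht]
\centering
\caption{The EF1--core frontier over all market sizes. The $O(\delta)$ term depends on $\Delta$.}
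\label{tab:frontier}
\begin{tabular}{lll}
\toprule
Firms that value each worker & Frontier & Source\\
\midrule
At most $2$ & $(1+\delta)/2$ & Proposition~\ref{prop:two}\\
At most $\Delta$, for fixed $\Delta\ge3$ & $\sqrt\delta-O(\delta)$ & Theorem~\ref{thm:frontier}\\
Unrestricted & $\delta$ & \cite[Theorem~10]{Qin2026}\\
\bottomrule
\end{tabular}
\end{table}

Table~\ref{tab:frontier} summarizes the three regimes. The same arguments also cover a fixed number of firms. Let $H_{m,\Delta}(\delta)$ be defined like $\C_{1,\Delta}(\delta)$, with the infimum restricted to markets with $m$ firms.

\begin{corollary}[Finite-firm frontier]
For $m\ge3$, $\Delta\ge3$, and $\delta\in[0,1]$,
\[
\max\left\{\frac1m,\frac{\sqrt\delta}{1+100\Delta^5\sqrt\delta}\right\}
\le H_{m,\Delta}(\delta)\le\sqrt\delta+\frac{1-\sqrt\delta}{m-2}.
\]
Thus, for fixed $\Delta$, the frontier has order $\sqrt\delta+1/m$, uniformly in $m$ and $\delta$.
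\end{corollary}
\begin{proof}
Combine Proposition~\ref{prop:known}(a), Theorem~\ref{thm:main}, and Proposition~\ref{prop:three}. At $\delta=0$, let $t\to0$. At $\delta=1$, the upper bound is trivial.
\end{proof}

\section{Extension: pooled financing}\label{sec:pooled}

Suppose that the firm-level budgets are replaced by the single constraint $x(F)+y(W)=\SW(X)$. Let $\alpha^{\mathrm{pool}}(X)$ be the largest $\alpha$ for which nonnegative payments satisfy this constraint and~\eqref{eq:core}.

\begin{proposition}[Pooling removes the dependence on $\delta$]\label{prop:pooled}
Every matching satisfies $\alpha^{\mathrm{pool}}(X)=\SW(X)/\OPT$. Every market with $\Delta(A)\le\Delta$ has an EF1 matching with
\[
\alpha^{\mathrm{pool}}(X)\ge\frac1{32\Delta^2}.
\]
\end{proposition}
\begin{proof}
The grand coalition gives $\alpha^{\mathrm{pool}}(X)\le\SW(X)/\OPT$. Zero profits and wages $y_j=M_j\SW(X)/\OPT$ attain this bound.

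For the second claim, let $(W^i)_{i\in F}$ assign each worker to a firm of highest value. Lemma~\ref{lem:share}, with $q=0$ and $D=16\Delta^2$, gives an EF1 partial matching of welfare at least $\OPT/(32\Delta^2)$. We complete it by envy-cycle elimination~\cite{LiptonEtAl2004}: rotate bundles along envy cycles until some firm is unenvied, give that firm an unassigned worker, and repeat. Both operations preserve EF1 and lower no firm's value.
\end{proof}

The separation is visible in the market of Proposition~\ref{prop:three}. When $n$ is even, dividing the workers equally between the leader and the follower is EF1 and retains more than half of the optimal welfare. Under local financing, no EF1 matching has core factor above $t+1/n$.

\section{Interpretation, scope, and open questions}\label{sec:discussion}

\subsection{What sparsity does and does not provide}
When few firms compete for each worker, the output lost to fairness is bounded by a factor that does not depend on the size of the market. The remaining difficulty is that output may accrue to one firm while the wages needed for stability fall on another. Theorem~\ref{thm:main} identifies when this can be severe: some worker must have three widely separated values. A planner can read this condition directly from the valuation matrix. If it occurs, Proposition~\ref{prop:pooled} shows that transfers between firms restore a guarantee that depends only on $\Delta$. Relaxing EF1 by a multiplicative factor does not.

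\subsection{Theoretical limits}
Our construction is finite, but we do not claim that it runs in polynomial time. It uses additivity to combine anchors with shares. Its last step may assign workers to firms that value them at zero, which the model permits.

Two quantitative questions remain open. First, the best additive term in Theorem~\ref{thm:main} lies between $\Delta-1$ and $100\Delta^5$, so~\eqref{eq:frontier} does not determine the frontier in all regimes where $\Delta$ grows with $1/\delta$. Second, for fixed $\Delta\ge3$, we do not know whether $\C_{1,\Delta}(\delta)$ equals $\sqrt\delta$ exactly for all sufficiently small $\delta$.

\section{Conclusion}\label{sec:conclusion}

With additive values and local financing, the number of competitors per worker divides the EF1--core frontier into three regimes. With at most two competitors, the core factor is at least one half. With any fixed bound of three or more, the frontier is asymptotic to $\sqrt\delta$ as $\delta\to0$. With no bound, it is $\delta$, as shown in~\cite{Qin2026}. In the two outer regimes, the upper bound comes from lost welfare. In the middle regime, welfare can be kept within a factor of the optimum that depends only on $\Delta$, and the frontier is set by what each firm can afford to pay.

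\end{document}
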